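# Global Convergence of Pairwise Reweighted Least Squares with a $\sqrt n/d$ Fraction of Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) recovers a $d$-dimensional subspace from $n$ points when a fraction of order $1/d$ of them are adversarial. Weights that decrease with the residual cannot do better, however large $n$ is. We show that weights computed from pairs of points raise this fraction to order $\min\{1,\sqrt{n/\log n}/d\}$ for Gaussian inliers, at every sample size from nearly linear in $d$ upward. This matches the low-degree lower bound up to logarithmic factors. For well-conditioned inliers the method is spectral and converges linearly from any initialization. A semidefinite version handles affine subspaces, arbitrary covariances and all log-concave inliers. It also estimates a covariance matrix in relative spectral norm from $\tilde O(d+\eta^2d^2)$ samples, a fraction $\eta$ of which is corrupted. The best earlier polynomial-time guarantee with subquadratic samples lost a power of $d$.

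## 1 Introduction

Robust subspace recovery (RSR) asks for a $d$-dimensional subspace $L_\star\subset\mathbb R^D$ that contains the inliers of a dataset whose other points are outliers. A standard approach alternates between weighting the points and running principal component analysis (PCA) on the weighted data.

Lerman, Li, Maunu and Zhang (2025) proved that one such method, the Fast Median Subspace (FMS) algorithm with dynamic smoothing, converges linearly from every initialization. Their proof requires the inliers to dominate the outliers spectrally. For Gaussian inliers and adversarial outliers of comparable norm, they verify their conditions when $n\gtrsim d^2\log d$ and the outlier fraction is $O(1/d)$. For affine subspaces their guarantee is local.

A tolerance of $1/d$ is small in high dimensions, and it does not improve with more data. We ask how many adversarial outliers an efficient method can tolerate with $n$ points. Our approach is to create spectral dominance rather than assume it. This is possible up to an outlier fraction of about $\sqrt n/d$, beyond which there is evidence that the problem is computationally hard.

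### 1.1 Contributions

For Gaussian inliers, our guarantees hold when the sample size $n$ and outlier fraction $\eta$ satisfy
$$n\gtrsim d\log^3 n,\qquad \eta\lesssim\min\Big\{1,\ \frac{\sqrt{n/\log n}}{d}\Big\}.\tag{1}$$
The tolerance is thus at least of order $1/\sqrt d$ at nearly linear sample size. It is a constant once $n\gtrsim d^2\log d$.

1. We introduce pairwise reweighted least squares (PRLS). After $\tilde O(n^2D)$ operations of spectral preprocessing, it converges linearly from any initialization at the cost of one PCA per step (Theorem 1). The hypotheses are deterministic and place no condition on the positions of the outliers. They hold under (1) for inliers of bounded condition number.
2. A semidefinite version removes all dependence on conditioning. It recovers linear and affine subspaces exactly, without knowing $d$ (Theorem 2). It applies to every log-concave inlier distribution at the price of further logarithms.
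3. The same algorithm estimates a covariance matrix to relative spectral error $O(\delta)$ from $\tilde O(d/\delta^2+\eta^2d^2/\delta^4)$ samples (Corollary 2). This removes the polynomial loss in the bound of Diakonikolas, Hopkins, Pensia and Tiegel (2025), with a running time of fixed exponent.
4. We show that residual-based IRLS cannot pass $1/d$ (Proposition 1). We also include a short proof of the known low-degree barrier at $\sqrt n/d$ (Proposition 3).

The main new estimate is a norm bound for the block matrix whose $(i,j)$ block is $A_jA_i$, in this order, where $A_i$ is the centered outer product of the $i$th inlier.

### 1.2 Paper Organization

Section 2 describes the model and earlier work, and Section 3 gives the algorithms. Section 4 contains the guarantees and the proofs of the two theorems. Section 5 proves the supporting results.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The projectors onto $L$ and $L^\perp$ are $P_L$ and $Q_L$. Block matrices act on tuples $U=(u_i)$ of vectors, with $\|U\|^2=\sum_i\|u_i\|^2$. For an index set $S$, the matrix $X_S$ has rows $x_i^\top$, $i\in S$, and $w(S)=\sum_{i\in S}w_i$. The letters $c,C$ denote positive absolute constants that may change between lines. Running times count arithmetic operations.

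## 2 Problem Setup and Related Work

### 2.1 Problem Formulation and Background

The data are $x_1,\dots,x_n\in\mathbb R^D$, with an unknown partition $[n]=\mathcal I\cup\mathcal O$ into inliers and outliers. We know an integer $s\ge1$ with $|\mathcal O|\le s$, and we put $\eta=s/n$.

In the *adversarial model*, $n$ points are drawn independently from a clean distribution. An adversary inspects them and replaces at most $s$ by arbitrary points. The untouched points are the inliers.

We first show that the rate $1/d$ is intrinsic to residual-based weights, whatever the loss or smoothing schedule.

**Proposition 1.** *Let the inliers lie in $L_\star$. Let the outliers be $s>\|X_{\mathcal I}\|^2$ copies of a unit vector $v\perp L_\star$. Start from the PCA subspace $L^{(0)}$, and let $L^{(k+1)}$ be a top-$d$ eigenspace of*
$$\sum_i\phi_k\big(\operatorname{dist}(x_i,L^{(k)})\big)\,x_ix_i^\top ,$$
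*where each $\phi_k\ge0$ is nonincreasing, may depend on the data, and has $0<\phi_k(0)<\infty$. Then $v\in L^{(k)}$ for all $k$.*

*Proof.* If $v\in L^{(k)}$, then $v$ is an eigenvector of the displayed matrix with eigenvalue $s\phi_k(0)$. All other eigenvalues are at most $\phi_k(0)\|X_{\mathcal I}\|^2$, so $v\in L^{(k+1)}$. The same comparison with constant weights gives $v\in L^{(0)}$. ∎

For $n\ge d$ samples from $N(0,P_{L_\star}/d)$, we have $\|X_{\mathcal I}\|^2\le Cn/d$ with high probability. An outlier fraction of order $1/d$ therefore defeats all these methods.

### 2.2 Review of Related Work

#### 2.2.1 Robust Subspace Recovery

Lerman and Maunu (2018) survey the area. The tolerance $1/d$ appears in Maunu and Lerman (2019) and in Lerman et al. (2025). Tyler's estimator converges to the subspace with the most points per dimension, when that subspace is unique (Lerman and Zhang, 2026). It is therefore also misled by more than $n/(d+1)$ collinear outliers.

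With no assumptions on the data, Hardt and Moitra (2013) prove hardness results, and Gao et al. (2025) give an approximation algorithm that returns a larger subspace. For Gaussian inliers, sum-of-squares methods return a short list of candidates at any constant inlier fraction, using a sample size that is a large power of the dimension (Bakshi and Kothari, 2021; Ivkov and Kothari, 2022).

#### 2.2.2 Robust Covariance Estimation

A multiplicative estimate of a singular covariance determines its range, so robust covariance estimation contains Gaussian RSR. A small constant outlier fraction can be handled with $\tilde O(d^2)$ samples (Diakonikolas et al., 2016; Cheng et al., 2019).

The closest earlier work is Diakonikolas et al. (2025). They certify that no small subset of a Gaussian sample has a large singular value. From this they obtain covariance estimation with $\tilde O(d^{1+\gamma}+\eta^2d^{2+2\gamma})$ samples for any fixed $\gamma>0$. Their certificates are sum-of-squares proofs whose degree grows as $\gamma\to0$. They also prove a low-degree lower bound of $\tilde\Omega(\eta^2d^2)$; see Adil et al. (2026) for a recent account. We certify the same property with a single matrix norm and no polynomial loss.

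The scale $\sqrt n/d$ is also known from the planted sparse vector problem (Mao and Wein, 2021), which corresponds to codimension one with non-adversarial outliers.

#### 2.2.3 Reweighting Techniques

Several parts of our method adapt existing ideas.

- Squaring a cubic form and rearranging it before taking a spectral norm is familiar from tensor problems (Ge and Ma, 2015).
- Spectral filtering is due to Diakonikolas et al. (2016). Scores based on matrix exponentials or powers appear in Dong et al. (2019) and Diakonikolas et al. (2022).
- Repeatedly tightening an upper bound on the covariance follows Cheng et al. (2019).
- The final stage of PRLS is trimmed PCA, in the spirit of Cherapanamjeri et al. (2017).

What is new is the pair matrix, its norm bound, and its use in these schemes.

## 3 PRLS and Its Extension to Affine Subspaces

### 3.1 The PRLS Algorithm

Consider isotropic points in $\mathbb R^d$ and put $A_i=x_ix_i^\top-I$. A small set $S$ can distort PCA only if $\sum_{i\in S}A_i$ has an eigenvalue of order $n$. For a unit vector $v$, set $u_i=\mathbf 1_S(i)v$. Then
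$$\Big\|\sum_{i\in S}A_iv\Big\|^2=\sum_{i\in S}\|A_iv\|^2+\sum_{i\ne j}u_i^\top A_jA_iu_j .\tag{2}$$

For these $u_i$, the last sum does not change if $A_jA_i$ is replaced by $A_iA_j$. The two block matrices nevertheless have very different norms on a Gaussian sample. With blocks $A_iA_j$ the norm is of order $nd$, which controls sets of size $n/d$. With blocks $A_jA_i$ it is about $n+d\sqrt n$, which controls sets of size about $\min\{n,n^{3/2}/d\}$.

The algorithm does not know the covariance, so it centers by a projection. Let $K_0$ have zero diagonal blocks and off-diagonal blocks
$$(K_0)_{ij}=\langle x_i,x_j\rangle\,x_jx_i^\top .$$
This $nD\times nD$ matrix is symmetric. For $w\in[0,1]^n$, let $\Pi_w$ be the orthogonal projector onto $\{U:\sum_i\sqrt{w_i}\,u_i=0\}$. Define
$$K(w)=\Pi_w\big[\sqrt{w_iw_j}\,(K_0)_{ij}\big]_{ij}\Pi_w .$$

Put $q=\lceil\log_4(18nD)\rceil$. The *score* $\tau_i$ is the trace of the $i$th diagonal block of $K(w)^{2q}$. It vanishes when $w_i=0$. We estimate it by $\hat\tau_i$, the average of $\|(K(w)^q\xi)_i\|^2$ over $C\log(nD)$ fresh standard Gaussian vectors $\xi$.

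> **Algorithm 1: PRLS**
>
> **Input:** the data, $d$, $s$, and any $d$-dimensional subspace $L^{(0)}$.
>
> 1. Set $w_i=0$ for the $s$ points of largest norm, and $w_i=1$ for the rest.
> 2. Repeat for at most $\lceil324(\log(nD)+6q\log n)\rceil$ rounds:
>    - Compute the $\hat\tau_i$. If they all vanish, go to Step 3.
>    - Set $w_i'=(w_i-t\hat\tau_i)_+$, with $t$ chosen so that $\sum_{w_i>0}\hat\tau_iw_i'/w_i=\frac{107}{108}\sum_i\hat\tau_i$.
>    - If $\sum_iw_i'<n-109s$, go to Step 3. Otherwise replace $w$ by $w'$.
> 3. Delete the points with $w_i<1/2$.
> 4. For $k=0,1,\dots$, give weight $0$ to the $s$ remaining points farthest from $L^{(k)}$, and weight $1$ to the others. Let $L^{(k+1)}$ be a top-$d$ eigenspace of the weighted second-moment matrix.

The matrix $K_0$ is never formed. Since $(K_0U)_i=\sum_{j\ne i}\langle x_i,x_j\rangle\langle x_i,u_j\rangle x_j$, one multiplication costs $O(n^2D)$. Steps 1–3 therefore cost $O(n^2D\log^4(nD))$ in total.

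### 3.2 The Affine PRLS Algorithm

For ill-conditioned inliers, one would like to whiten the data before forming $K_0$. However, the whitening is influenced by the adversary, who can use it to enlarge inner products between inliers. We avoid this by treating the inner products as unknowns $N_{ij}$. The analysis can then use the inner products given by the true covariance.

Fix $\delta\in(0,1/6]$ and put
$$R=\frac{\delta n}{4},\qquad T=\frac{\delta^2n^2}{32s}.\tag{3}$$
Given vectors $y_i$, let $Y$ have rows $y_i^\top$, and write $W=\operatorname{diag}(w)$. Consider the following constraints on $w\in[0,1]^n$, a symmetric $n\times n$ matrix $N$, and an $n\times n$ matrix $Z$:
$$\sum_iw_i\ge n-s,\qquad 0\le Z_{ij}\le w_j,\qquad |N_{ij}|\le R,\tag{4a}$$
$$\begin{pmatrix}N+RW&WY\\Y^\top W&I_D\end{pmatrix}\succeq0,\tag{4b}$$
$$\sum_{i,j}\langle u_i,y_j\rangle\big(N_{ij}\langle u_j,y_i\rangle-2Z_{ij}\langle u_j,y_j\rangle\big)\le2T\|U\|^2\quad\text{for all }U.\tag{4c}$$
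Both (4b) and (4c) are linear matrix inequalities in $(w,N,Z)$.

> **Algorithm 2: APRLS**
>
> **Input:** the data, $s$, $\delta$, and any $H_0\succ0$ with $H_0\succeq\frac2n\sum_ix_ix_i^\top$. For affine recovery, first replace each $x_i$ by $(x_i,1)$.
>
> For $k=0,1,\dots$:
> 1. Set $y_i=H_k^{-1/2}x_i$. If $\|y_i\|^2>R$, reset $y_i=0$ and require $w_i=0$.
> 2. Find $(w,N,Z)$ satisfying (4a) exactly, and (4b), (4c) up to an additive error $n^{-3}I$. Put $w^{(k)}=w$.
> 3. Set $H_{k+1}=\frac1n\sum_iw_i^{(k)}x_ix_i^\top+2\delta H_k$.

The term $2\delta H_k$ is a matrix-valued form of dynamic smoothing.

Step 2 minimizes the largest eigenvalue violation over an explicit polytope in $O(n^2)$ variables, to accuracy $n^{-3}$. This objective is convex, and its coefficients are bounded by a polynomial in $n$. When (4) is feasible, the step therefore takes time polynomial in $n$ and $D$, with an absolute exponent.

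## 4 Theoretical Analysis

Both theorems rest on one deterministic condition. It concerns normalized inliers $(g_i)_{i\in\mathcal I}$ and a matrix $0\preceq\Gamma\preceq I$. Put $A_i=g_ig_i^\top-\Gamma$, and define the *pair statistic*
$$S_{\rm pair}=\Big\|\big[\mathbf 1_{i\ne j}\,A_jA_i\big]_{i,j\in\mathcal I}\Big\|.$$

**Assumption 1.** We have $1\le s\le\delta n/8$ and, with $R$ and $T$ as in (3),
$$\Big\|\frac1n\sum_{i\in\mathcal I}g_ig_i^\top-\Gamma\Big\|\le\delta,\qquad\max_{i\in\mathcal I}\|g_i\|^2\le R,\qquad S_{\rm pair}\le T .$$

Note that this implies $\delta n\ge8$ and $T\ge R\ge2$.

### 4.1 Main Result for Linear Subspace Recovery

For PRLS the normalization is a scalar, which the algorithm need not know.

**Assumption 2.** For some $\sigma>0$ and $\kappa\ge1$, the following hold: $x_i=\sigma g_i$ for $i\in\mathcal I$; $v^\top\Gamma v\ge1/\kappa$ for all unit $v\in L_\star$; and $\delta\le1/(500\kappa)$.

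The inliers need not lie exactly on $L_\star$. We measure their noise by $\nu^2=\frac1n\sum_{i\in\mathcal I}\operatorname{dist}^2(g_i,L_\star)$.

**Theorem 1 (Global linear convergence of PRLS).** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-1/n$ over the random vectors in Algorithm 1, every initialization satisfies*
$$\|P_{L^{(k)}}-P_{L_\star}\|_F\le2^{-k}\|P_{L^{(0)}}-P_{L_\star}\|_F+12\sqrt\kappa\,\nu\qquad\text{for all }k\ge0 .$$

*Proof.* The algorithm is invariant under scaling, so take $\sigma=1$. We use four lemmas, which are proved in Section 5.1. The first needs only Assumption 1.

**Lemma 1 (Small sets of inliers).** *If $S\subseteq\mathcal I$ and $|S|\le s$, then $\|\sum_{i\in S}g_ig_i^\top\|\le\delta n$.*

The second measures the progress made by lowering weights.

**Lemma 2 (Decrease over rounds).** *If $0\le w'\le w$ and the $\tau_i$ are the scores of $w$, then*
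$$\|K(w')\|\le\|K(w)\|,\qquad\operatorname{tr}K(w')^{2q}\le\sum_{w_i>0}\tau_i\,w_i'/w_i .$$

The last two assume $\sum_iw_i\ge n-109s$. They treat the cases of a large and a small pair matrix.

**Lemma 3 (Scores of the outliers).** *If $\|K(w)\|>32T$, then $\sum_{i\in\mathcal O}\tau_i\ge\frac1{18}\sum_i\tau_i$.*

**Lemma 4 (Spectral dominance).** *If $\|K(w)\|\le32T$, and $\|x_i\|^2\le R$ whenever $w_i>0$, then $\|\sum_{i\in\mathcal O}w_ix_ix_i^\top\|\le\frac94\delta n$.*

**Analysis of the pairwise stage.** Given the past, each $\hat\tau_i$ is an average of independent positive semidefinite Gaussian quadratic forms with mean $\tau_i$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ we have $\frac12\tau_i\le\hat\tau_i\le\frac32\tau_i$ for all $i$ in all rounds. We work on this event.

After Step 1, every point of positive weight has $\|x_i\|^2\le R$. Otherwise there would be $s+1$ outliers. Hence initially $\|K(w)\|\le nR^2\le n^3$ and $\operatorname{tr}K(w)^{2q}\le nD\,n^{6q}$.

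In each completed round,
$$\sum_{w_i>0}\tau_i\Big(1-\frac{w_i'}{w_i}\Big)\ge\frac23\cdot\frac1{108}\sum_i\hat\tau_i\ge\frac1{324}\sum_i\tau_i .$$
By Lemma 2, the round multiplies $\operatorname{tr}K(w)^{2q}$ by at most $1-1/324$. If all rounds are completed, the final weights therefore satisfy $\|K(w)\|\le1\le32T$. If the scores vanish, then $K(w)=0$.

It remains to consider an exit caused by the weight budget. Take a round that starts with $\|K(w)\|>32T$, and put $\hat\tau=\sum_i\hat\tau_i$. Lemma 3 gives $\sum_{\mathcal O}\hat\tau_i\ge\hat\tau/54$. Follow the path $w_i(t)=(w_i-t\hat\tau_i)_+$ up to the chosen value of $t$. Each term $\hat\tau_iw_i(t)/w_i$ is nonincreasing, and their sum falls by at most $\hat\tau/108$. Thus the outlier weight decreases at rate
$$\sum_{i\in\mathcal O}\hat\tau_i\mathbf 1\{w_i(t)>0\}\ \ge\sum_{i\in\mathcal O,\,w_i>0}\hat\tau_i\frac{w_i(t)}{w_i}\ \ge\ \frac{\hat\tau}{108},$$
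while the total weight decreases at rate at most $\hat\tau$.

Since $\|K(w)\|$ is nonincreasing, such rounds form an initial segment of the run. Together they remove weight at most $108s$, so the budget test cannot fail in one of them. In every case, Step 2 ends with $\|K(w)\|\le32T$ and $\sum_iw_i\ge n-109s$.

Step 3 consequently deletes at most $218s$ points. By Lemma 4, the set $\mathcal O'$ of surviving outliers satisfies
$$\|X_{\mathcal O'}\|^2\le5\delta n.\tag{5}$$

**Proof of the convergence rate.** Write $P_k,Q_k$ and $P_\star,Q_\star$ for the projectors of $L^{(k)}$ and $L_\star$, and put $e_k=\|P_k-P_\star\|_F$. At iteration $k$ of Step 4, let $\mathcal G$ be the inliers of weight one, $\mathcal B$ the surviving inliers of weight zero, and $\mathcal E$ the outliers of weight one.

Exactly $s$ surviving points get weight zero, so $|\mathcal E|\le|\mathcal B|\le s$. Every point of $\mathcal B$ is at least as far from $L^{(k)}$ as every point of $\mathcal E$. Hence $\|X_{\mathcal E}Q_k\|_F\le\|X_{\mathcal B}Q_k\|_F$. Lemma 1 and (5) then give
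$$\|X_{\mathcal E}Q_\star\|_F\le\|X_{\mathcal B}Q_\star\|_F+(\|X_{\mathcal B}\|+\|X_{\mathcal E}\|)e_k\le\nu\sqrt n+(1+\sqrt5)\sqrt{\delta n}\,e_k .$$

The subspace $L^{(k+1)}$ minimizes the sum of squared distances over $\mathcal G\cup\mathcal E$. Therefore $\|X_{\mathcal G}Q_{k+1}\|_F\le\|X_{\mathcal G}Q_\star\|_F+\|X_{\mathcal E}Q_\star\|_F$, and
$$\|X_{\mathcal G}P_\star Q_{k+1}\|_F\le3\nu\sqrt n+(1+\sqrt5)\sqrt{\delta n}\,e_k .$$

The set $\mathcal G$ omits at most $219s$ inliers. By Assumption 1 and Lemma 1, $X_{\mathcal G}^\top X_{\mathcal G}\succeq n(\Gamma-220\delta I)$. As a quadratic form, this is at least $n/(2\kappa)$ on unit vectors of $L_\star$. Since $\|P_\star Q_{k+1}\|_F=e_{k+1}/\sqrt2$, we obtain
$$e_{k+1}\le6\sqrt\kappa\,\nu+2(1+\sqrt5)\sqrt{\kappa\delta}\,e_k\le6\sqrt\kappa\,\nu+\tfrac12e_k .$$
Iterating proves the theorem. ∎

#### 4.1.1 Discussion of Assumptions

A random vector $g$ has *Poincaré constant at most $\rho$* if $\operatorname{Var}f(g)\le\rho\,\mathbb E\|\nabla f(g)\|^2$ for all locally Lipschitz $f$. A standard Gaussian has $\rho=1$. Every isotropic log-concave vector in $\mathbb R^d$ has $\rho\le C\log(d+1)$ (Klartag, 2023).

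**Proposition 2.** *Let $g_1,\dots,g_n$ be independent copies of a vector $g\in\mathbb R^p$ with $\Gamma=\mathbb Egg^\top\preceq I$ and Poincaré constant at most $\rho$, where $\rho\ge1$. Put $\ell=\log(2np)$ and $m=\operatorname{tr}\Gamma+\rho\ell^2$. Let $0<\delta\le1$, and suppose that*
$$n\ge\frac{Cm\ell^3}{\delta^2},\qquad\eta\le c\,\delta^2\min\Big\{\frac1\rho,\ \frac1m\sqrt{\frac n{\rho\ell}}\Big\}.$$
*Then, with probability at least $1-C/n$, every $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge n-s$ satisfies Assumption 1 and*
$$S_{\rm pair}\le C\big(\rho n+m\sqrt{\rho\ell n}\big).\tag{6}$$

The proof is in Section 5.2.

**Corollary 1 (Adversarial outliers).** *In the adversarial model, let the clean distribution be $N(0,\Sigma)$, where $\Sigma$ has range $L_\star$ and $\lambda_1(\Sigma)\le\kappa\lambda_d(\Sigma)$. Suppose that (1) holds with suitable constants depending only on $\kappa$. Then, with probability at least $1-C/n$, PRLS satisfies $\|P_{L^{(k)}}-P_{L_\star}\|_F\le2^{-k}\sqrt{2d}$ from every initialization.*

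*Proof.* Apply Proposition 2 inside $L_\star$, with $g=x/\|\Sigma\|^{1/2}$, $p=d$, $\rho=1$ and $\delta=1/(500\kappa)$. Here $\ell\le3\log n$ and $m\le2\max\{d,\ell^2\}$, so (1) implies its hypotheses. Theorem 1 applies with $\nu=0$. ∎

### 4.2 Affine Subspace Recovery

For APRLS the normalization may be any linear map. In the affine case, the next assumption and theorem refer to the lifted points $(x_i,1)$, whose subspace has one more dimension.

**Assumption 3.** There is an injective $M\in\mathbb R^{D\times d}$ with $x_i=Mg_i$ for $i\in\mathcal I$. Moreover, $\Gamma=I_d$ and $\delta\le1/6$.

**Theorem 2 (Global linear convergence of APRLS).** *Suppose that Assumptions 1 and 3 hold. Put $\Sigma=MM^\top$ and $L_\star=\operatorname{im}M$. Then (4) is feasible at every iteration, and*
$$\Sigma\preceq H_k\preceq(1+8\delta)\Sigma+2^{-k}H_0 .\tag{7}$$
*Let $\Delta$ be the least positive distance from a data point to $L_\star$, or $\infty$ if there is none. For every $k>\log_2(n\|H_0\|/\Delta^2)$, the points with $w_i^{(k)}>0$ span exactly $L_\star$.*

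*Proof.* Assumption 1 gives $H_0\succeq2(1-\delta)\Sigma\succeq\Sigma$. Suppose inductively that $H_k\succeq\Sigma$. Then $B=H_k^{-1/2}M$ has $\|B\|\le1$. Each inlier has $y_i=Bg_i$, so none is discarded in Step 1.

**Feasibility.** Take $w=\mathbf 1_{\mathcal I}$. For distinct $i,j\in\mathcal I$, put $N_{ij}=\langle g_i,g_j\rangle$ and $Z_{ij}=1$. Set all other entries to zero. Then (4a) holds. For $t\in\mathbb R^n$,
$$\|Y^\top Wt\|^2\le\Big\|\sum_{i\in\mathcal I}t_ig_i\Big\|^2\le t^\top Nt+R\,t^\top Wt ,$$
which gives (4b) by a Schur complement. Finally, put $\tilde u_i=B^\top u_i$. Expanding $A_jA_i=(g_jg_j^\top-I)(g_ig_i^\top-I)$ shows that the left side of (4c) equals
$$\sum_{i\ne j\in\mathcal I}\tilde u_i^\top A_jA_i\tilde u_j-\sum_{i\ne j\in\mathcal I}\langle\tilde u_i,\tilde u_j\rangle\le(S_{\rm pair}+1)\|U\|^2\le2T\|U\|^2 .$$

**Control of the outliers.** Let $(w,N,Z)$ be any output of Step 2, and put $\zeta=n^{-3}$. Let $\mu$ be the top eigenvalue of $\sum_{\mathcal O}w_iy_iy_i^\top$, with unit eigenvector $v$. Put $t_i=\mathbf 1_{\mathcal O}(i)\langle y_i,v\rangle$. Then $Y^\top Wt=\mu v$, $t^\top Wt=\mu$ and $\|t\|^2\le sR$.

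Test (4b) on the vector $(t,-\mu v)$, and (4c) on $u_i=\mathbf 1_{\mathcal O}(i)v$. Using $Z_{ij}\le w_j$, we get
$$(1-\zeta)\mu^2\le t^\top Nt+R\mu+\zeta sR,\qquad t^\top Nt\le(2T+\zeta)s+2s\mu .$$
With $b=\delta n\ge8$, these give $(1-\zeta)\mu^2\le b\mu/2+b^2/16+1$. Hence $\mu\le b$, which means
$$\frac1n\sum_{i\in\mathcal O}w_ix_ix_i^\top\preceq\delta H_k .$$

**Contraction.** The vector $(1-w_i)_{i\in\mathcal I}$ has entries in $[0,1]$ and sum at most $s$. It is therefore a convex combination of indicators of sets of size at most $s$. Lemma 1 gives $\sum_{\mathcal I}(1-w_i)x_ix_i^\top\preceq\delta n\Sigma$. Combining these bounds with Assumption 1,
$$(1-2\delta)\Sigma\preceq\frac1n\sum_iw_ix_ix_i^\top\preceq(1+\delta)\Sigma+\delta H_k .\tag{8}$$
Thus $\Sigma\preceq H_{k+1}\preceq(1+\delta)\Sigma+3\delta H_k$. This completes the induction. It also proves (7), since $3\delta\le1/2$ and $(1+\delta)/(1-3\delta)\le1+8\delta$.

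**Exact recovery.** Let $x_i\notin L_\star$, and let $v$ be the unit vector along $Q_{L_\star}x_i$. By Cauchy–Schwarz and (7),
$$x_i^\top H_k^{-1}x_i\ge\frac{\langle x_i,v\rangle^2}{v^\top H_kv}\ge\frac{2^k\Delta^2}{\|H_0\|}>n>R .$$
So $w_i^{(k)}=0$. By the lower bound in (8), the points of positive weight span all of $L_\star$. ∎

**Corollary 2 (Affine recovery and covariance estimation).** *In the adversarial model, let the clean distribution be that of $a+Mz$, where $M$ is injective and $z\in\mathbb R^d$ has mean zero, identity covariance and Poincaré constant at most $\rho$. Put $m=d+\rho\log^2n$. Suppose that $\delta\le1/6$, $\eta\le c\delta^2/\rho$ and*
$$n\ge C\Big(\frac{m\log^3n}{\delta^2}+\frac{\rho\,\eta^2m^2\log n}{\delta^4}\Big).$$
*Run APRLS on the lifted data. With probability at least $1-C/n$, the following hold.*

1. *After the number of iterations given in Theorem 2, the affine hull of the original points with positive weight is exactly $a+\operatorname{im}M$.*
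2. *Suppose that $d=D$, and let $\tilde\Sigma$ be the second-moment matrix of a lifted clean point. For $k\ge\log_2\big(\|H_0\|/(\delta\lambda_{\min}(\tilde\Sigma))\big)$, the Schur complement $\hat\Sigma$ of the last diagonal entry of $H_k$ satisfies $MM^\top\preceq\hat\Sigma\preceq(1+9\delta)MM^\top$.*

*Proof.* A lifted clean point is an injective linear image of $g=(z,1)$. This vector has $\mathbb Egg^\top=I_{d+1}$ and Poincaré constant at most $\rho$. Proposition 2 and Theorem 2 give the first claim. For the second, (7) gives $\tilde\Sigma\preceq H_k\preceq(1+9\delta)\tilde\Sigma$. The Schur complement is monotone and homogeneous, and that of $\tilde\Sigma$ is $MM^\top$. ∎

For Gaussian inliers and $\delta=1/6$, the hypotheses reduce to (1) with absolute constants.

### 4.3 Optimality of the Outlier Fraction

Let $D=d+1$. Under $\mathbb Q$, the $n$ points are independent samples from $N(0,I_D)$. Under $\mathbb P$, draw a uniform unit vector $v$ and set $x_i=\xi_iv+(I-vv^\top)g_i$, with independent standard Gaussian $g_i$. The $\xi_i$ are independent. Each is zero with probability $1-\eta$, and is otherwise uniform on $[-\sqrt{3/\eta},\sqrt{3/\eta}]$.

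Thus $\mathbb P$ has standard Gaussian inliers on $v^\perp$ and about $\eta n$ outliers. Under $\mathbb Q$, almost surely no hyperplane through the origin contains more than $d$ points. When $n\ge2D$ and $\eta\le1/4$, a recovery algorithm would therefore distinguish the two laws.

**Proposition 3.** *Let $n\ge D$ and $k\ge1$, and suppose that $\beta=k\sqrt n/(\eta D)\le c$. Every polynomial $f$ of degree at most $k$ in the data satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\beta\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

This is a version of the bound of Mao and Wein (2021), and we prove it in Section 5.3. It shows that polynomials of polylogarithmic degree fail to separate the two laws once $\eta$ exceeds $\sqrt n/d$ by a polylogarithmic factor. This is evidence of hardness, not a lower bound against all efficient algorithms. Low-degree predictions can fail, as Jia and Vijayaraghavan (2026) show for a different RSR model.

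## 5 Additional Proofs

### 5.1 Proof of the Lemmas for Theorem 1

*Proof of Lemma 1.* Let $\mu$ be the top eigenvalue of $\sum_SA_i$, with unit eigenvector $v$. Then $\|\sum_Sg_ig_i^\top\|\le\mu+s$, so we may assume $\mu>0$. We have $\|A_iv\|^2\le2R\langle g_i,v\rangle^2+2$ and $\sum_S\langle g_i,v\rangle^2\le\mu+s$. With $b=\delta n$, identity (2) gives
$$\mu^2\le2R(\mu+s)+2s+sT\le\frac{b\mu}2+\frac{b^2}8 ,$$
where we used $2s\le2s^2\le b^2/32$. Hence $\mu\le0.7b$ and $\mu+s\le b$. ∎

*Proof of Lemma 2.* Let $\Theta$ be block diagonal with blocks $(w_i'/w_i)I$, where $0/0=0$. Put $J=\Theta^{1/2}\Pi_{w'}$. Then $\|J\|\le1$, and the range of $J$ lies in the range of $\Pi_w$. It follows that $K(w')=J^\top K(w)J$, which proves the first claim.

For a unit vector $e$, the spectral measure of $K(w)$ at $Je$ has mass at most one. Jensen's inequality gives
$$\langle Je,K(w)Je\rangle^{2q}\le\langle Je,K(w)^{2q}Je\rangle.$$
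Sum over an orthonormal eigenbasis of $K(w')$. Since $JJ^\top\preceq\Theta$, we obtain $\operatorname{tr}K(w')^{2q}\le\operatorname{tr}(K(w)^{2q}\Theta)$. ∎

*Proof of Lemma 3.* First let $V=(v_i)$ be supported on $\mathcal I$, with $\sum_iv_i=0$. For distinct inliers,
$$(K_0)_{ij}=A_jA_i+A_j\Gamma+\Gamma A_i+\Gamma^2 .$$
Each of the last three terms depends on at most one index. Its form therefore vanishes when summed over all pairs, including $i=j$. Consequently,
$$|V^\top K_0V|\le\Big(S_{\rm pair}+\max_i\|A_i\Gamma+\Gamma A_i+\Gamma^2\|\Big)\|V\|^2\le(T+2R+1)\|V\|^2\le4T\|V\|^2 .\tag{9}$$

Write $K=K(w)$ and $\Lambda=\|K\|$. Let $E$ be the projector onto the inlier blocks. Put $\theta^2=w(\mathcal O)/w([n])\le2s/n$, so that $\theta\le1/10$.

Decompose a unit vector $U=EU$ orthogonally as $U^0+U^1$, where $u_i^1=\mathbf 1_{\mathcal I}(i)\sqrt{w_i}\,a$ for some vector $a$, and $\sum_i\sqrt{w_i}\,u_i^0=0$. Then $\Pi_wU^0=U^0$ and $\|\Pi_wU^1\|=\theta\|U^1\|$. Applying (9) to $v_i=\sqrt{w_i}\,u_i^0$ gives
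$$|U^\top KU|\le4T+(\theta+\theta^2)\Lambda\le\Lambda/4 .$$
Thus $\|EKE\|\le\Lambda/4$.

Let $\psi$ be a unit eigenvector of $K$ whose eigenvalue $\lambda$ satisfies $|\lambda|\ge\Lambda/2$. The identity $\lambda E\psi=EKE\psi+EK(I-E)\psi$ gives $\|E\psi\|\le4\|(I-E)\psi\|$. Hence $\|(I-E)\psi\|^2\ge1/17$.

The remaining eigenvalues contribute at most $nD4^{-q}\Lambda^{2q}\le\frac1{18}\operatorname{tr}K^{2q}$ to the trace. Therefore
$$\sum_{i\in\mathcal O}\tau_i=\operatorname{tr}\big((I-E)K^{2q}\big)\ge\frac1{17}\cdot\frac{17}{18}\operatorname{tr}K^{2q}.\qquad∎$$

*Proof of Lemma 4.* Let $\mu$ be the top eigenvalue of $\sum_{\mathcal O}w_ix_ix_i^\top$, with unit eigenvector $v$. Put $z_i=\langle x_i,v\rangle$ and $\vartheta=w(\mathcal O)/w(\mathcal I)\le2s/n$. Define $u_i=\sqrt{w_i}\,v$ and $a_i=w_i$ on $\mathcal O$. Define $u_i=-\vartheta\sqrt{w_i}\,v$ and $a_i=-\vartheta w_i$ on $\mathcal I$. Then $\Pi_wU=U$ and $\|U\|^2\le2s$, so
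$$64Ts\ge U^\top K(w)U=\Big\|\sum_ia_iz_ix_i\Big\|^2-\sum_ia_i^2z_i^2\|x_i\|^2 .$$

Assumption 1 gives $\vartheta\sum_{\mathcal I}z_i^2\le4s$. Taking the inner product with $v$ shows that $\|\sum_ia_iz_ix_i\|\ge\mu-4s$. The last sum in the display is at most $R(\mu+4s)$. If $\mu'=\mu-4s$ is positive, then
$$\mu'^2\le R\mu'+8Rs+64Ts\le R\mu'+\tfrac94\delta^2n^2 .$$
Hence $\mu\le4s+R+\frac32\delta n\le\frac94\delta n$. ∎

### 5.2 Proof of Proposition 2

We use three standard results.

- **Concentration** (Gromov and Milman, 1983). If $f$ is 1-Lipschitz, then $\Pr(|f(g)-\mathbb Ef(g)|>t)\le Ce^{-ct/\sqrt\rho}$.
- **Decoupling** (de la Peña and Montgomery-Smith, 1995). Let $(g_j')$ be an independent copy of $(g_j)$, and let the $f_{ij}$ take values in a normed space. Then
$$\Pr\Big(\Big\|\sum_{i\ne j}f_{ij}(g_i,g_j)\Big\|\ge t\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}f_{ij}(g_i,g_j')\Big\|\ge t\Big).$$
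- **Matrix Chernoff** (Tropp, 2012). For independent positive semidefinite $r\times r$ matrices $F_j$ and $b,t>0$,
$$\Pr\Big(\Big\|\sum_jF_j\Big\|>6\Big\|\sum_j\mathbb EF_j\Big\|+bt\ \text{ and }\ \max_j\|F_j\|\le b\Big)\le r2^{-t}.\tag{10}$$
This form follows by applying the usual bound to $F_j\mathbf 1\{\|F_j\|\le b\}$.

We always use (10) with $t=C\ell$, so each application fails with probability at most $n^{-3}$.

Write $A=gg^\top-\Gamma$. The Poincaré inequality applied to $g^\top Fg$, together with $\Gamma\preceq I$, gives
$$\mathbb E\langle A,F\rangle^2\le4\rho\|F\|_F^2\quad\text{for every matrix }F.\tag{11}$$

We first prove (6) for the full sample. Put $A_j'=g_j'g_j'^\top-\Gamma$. By decoupling, it suffices to bound the block matrix with rows
$$V_i=\big[\mathbf 1_{j\ne i}\,A_j'A_i\big]_{j\le n}.$$
Its squared norm is $\|\sum_iV_i^\top V_i\|$.

**Entries.** We have $\mathbb E\|g\|\le\sqrt{\operatorname{tr}\Gamma}$ and $\|\mathbb Eg\|\le1$. By concentration, with probability at least $1-Cn^{-2}$, all $i,j$ satisfy
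$$\|g_i\|^2,\ \|g_j'\|^2\le Cm,\qquad\langle g_i,g_j'\rangle^2\le C\rho\ell^2m .$$
On this event, $\|A_i\|_F,\|A_j'\|_F\le Cm$ and $\|A_j'A_i\|^2\le C\rho\ell^2m^3$.

**The Gram matrix.** Let $G_{jk}=\langle A_j',A_k'\rangle$. Its norm equals that of $\sum_j\operatorname{vec}(A_j')\operatorname{vec}(A_j')^\top$. By (11), each summand has mean at most $4\rho I$. So (10) gives
$$\|G\|\le C(\rho n+\ell m^2).\tag{12}$$

**A single row.** Condition on $g_i$. The matrix $V_iV_i^\top=\sum_{j\ne i}A_j'A_i^2A_j'$ is a sum of independent positive semidefinite terms. For a unit vector $u$, (11) gives
$$\mathbb E\|A_iA_j'u\|^2=\sum_{a=1}^p\mathbb E\langle A_j',A_ie_au^\top\rangle^2\le4\rho\|A_i\|_F^2 .$$
By (10), a union bound over $i$, and $n\ge m\ell^3$,
$$\max_i\|V_i\|^2\le C(\rho m^2n+\rho\ell^3m^3)\le C\rho m^2n .\tag{13}$$

**The sum over rows.** Now condition on all the $g_j'$, which makes the $V_i$ independent. This is the step where the order of the factors matters. For any $U$, (11) gives
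$$\begin{aligned}\mathbb E\|V_iU\|^2&=\sum_{a=1}^p\mathbb E\Big\langle A_i,\sum_{j\ne i}A_j'e_au_j^\top\Big\rangle^2\le4\rho\sum_{a=1}^p\Big\|\sum_{j\ne i}A_j'e_au_j^\top\Big\|_F^2\\&=4\rho\sum_{j,k\ne i}G_{jk}\langle u_j,u_k\rangle\le4\rho\|G\|\,\|U\|^2 .\end{aligned}$$
Applying (10) with (12) and (13),
$$\Big\|\sum_iV_i^\top V_i\Big\|\le24\rho n\|G\|+C\ell\rho m^2n\le C(\rho^2n^2+\rho\ell m^2n).$$
This proves (6) for the full sample, with failure probability at most $C/n$.

**Verification of Assumption 1.** Put $F_i=g_ig_i^\top\mathbf 1\{\|g_i\|^2\le Cm\}$, with $C$ large enough that each truncation has probability at most $n^{-4}$. Then $\|F_i\|\le Cm$ and $\|\mathbb EF_i^2\|\le Cm$. The matrix Bernstein inequality (Tropp, 2012) gives, with probability at least $1-n^{-2}$,
$$\Big\|\frac1n\sum_iF_i-\mathbb EF_1\Big\|\le C\sqrt{m\ell/n}.$$
By (11), $\mathbb E\langle g,u\rangle^4\le5\rho$ for unit $u$. Cauchy–Schwarz then gives $\|\mathbb EF_1-\Gamma\|\le\sqrt{5\rho}\,n^{-2}$.

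These bounds, (6), and the hypotheses on $n$ and $\eta$ show that the full sample satisfies Assumption 1 with $\delta/2$ in place of $\delta$. Passing to a subset increases neither the largest norm nor $S_{\rm pair}$. By Lemma 1, deleting at most $s$ points changes $\frac1n\sum g_ig_i^\top$ by at most $\delta/2$. This proves the claim for every $\mathcal I$. ∎

### 5.3 Proof of Proposition 3

Let $h_j$ be the orthonormal Hermite polynomials, and put $a_j=\mathbb Eh_j(\xi_1)$. Since $\xi_1$ is symmetric with variance one, $a_j=0$ for $j=2$ and for all odd $j$.

The formula $\sqrt{j!}\,h_j(t)=\mathbb E(t+\mathrm iZ)^j$, with $Z$ standard normal, gives $|h_j(t)|\le(1+|t|)^j$. Therefore $|a_j|\le2\eta(3/\sqrt\eta)^j$ for $j\ge4$.

Given $v$, the degree-$j$ Hermite moments of one point form the tensor $a_jv^{\otimes j}$. Let $v'$ be an independent copy of $v$, and let $H_\alpha$ range over the orthonormal Hermite basis of $L^2(\mathbb Q)$. Then
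$$\sum_{|\alpha|\le k}(\mathbb E_{\mathbb P}H_\alpha)^2=\sum_{j_1+\dots+j_n\le k}\mathbb E\langle v,v'\rangle^{j_1+\dots+j_n}\prod_{i=1}^na_{j_i}^2 .$$
For even $r\le k$, we have $\mathbb E\langle v,v'\rangle^r\le(k/D)^{r/2}$. Also $k/(\eta^2D)\le\beta^2$, because $n\ge D$. The sum is thus at most
$$\Big(1+4\eta^2\sum_{r\ge2}\Big(\frac{81k}{\eta^2D}\Big)^r\Big)^n\le\Big(1+\frac{C\beta^2}n\Big)^n\le1+C\beta^2 .$$
The constant polynomial contributes $1$. Expanding $f$ in the basis $H_\alpha$ and applying Cauchy–Schwarz finishes the proof. ∎

## 6 Conclusion

Weights that decrease with the residual limit IRLS to an adversarial outlier fraction of order $1/d$. Weights based on pairs of points reach about $\sqrt n/d$ and retain global linear convergence. Up to logarithms, this is the limit predicted by low-degree polynomials. The same construction gives exact affine recovery and robust covariance estimation for Gaussian and log-concave data.

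Several questions remain. For ill-conditioned inliers we solve a semidefinite program at each step, and we do not know whether a spectral method suffices there. The factor $\sqrt{\log n}$ in (1) comes from the matrix Chernoff bound and may be removable. Finally, the constants in Algorithm 1 were chosen to keep the proofs short, and we have not tested the method numerically.

## References

- D. Adil, J. Błasiok, H. Chen and D. N. Sridharan (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- A. Bakshi and P. K. Kothari (2021). List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*.
- Y. Cheng, I. Diakonikolas, R. Ge and D. P. Woodruff (2019). Faster algorithms for high-dimensional robust covariance estimation. *COLT*.
- Y. Cherapanamjeri, P. Jain and P. Netrapalli (2017). Thresholding based outlier robust PCA. *COLT*.
- V. H. de la Peña and S. J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability* 23.
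- I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel (2025). SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. *STOC*.
- I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- I. Diakonikolas, D. M. Kane, A. Pensia and T. Pittas (2022). Streaming algorithms for high-dimensional robust statistics. *ICML*.
- Y. Dong, S. B. Hopkins and J. Li (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
- C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan (2025). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
- R. Ge and T. Ma (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *APPROX/RANDOM*.
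- M. Gromov and V. D. Milman (1983). A topological application of the isoperimetric inequality. *American Journal of Mathematics* 105.
- M. Hardt and A. Moitra (2013). Algorithms and hardness for robust subspace recovery. *COLT*.
- M. Ivkov and P. K. Kothari (2022). List-decodable covariance estimation. arXiv:2206.10942.
- H. Jia and A. Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- G. Lerman, K. Li, T. Maunu and T. Zhang (2025). Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.
- G. Lerman and T. Maunu (2018). An overview of robust subspace recovery. *Proceedings of the IEEE* 106.
- G. Lerman and T. Zhang (2026). The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.
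- C. Mao and A. S. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- T. Maunu and G. Lerman (2019). Robust subspace recovery with adversarial outliers. arXiv:1904.03275.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
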